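\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\SVE}{({\tt SVE})}
\newcommand{\Solv}{{\mathcal S}{\mathcal E}}
\newcommand{\Hm}{\mathcal H^1}
\newcommand{\Hc}{\mathcal H^1_\infty}
\newcommand{\slope}[1]{|\nabla_K #1|}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\title[Strong vector equilibria and critical points]
{Sharp enhanced existence results for strong vector equilibrium
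problems in the presence of critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of Uderzo gives solvability and a global error bound for a
strong vector equilibrium problem when the slope of its merit function
$\nu$ is bounded away from zero outside the solution set $\Solv$. Here the
slope is allowed to vanish. If $\nu$ has no spurious local minimizers and
satisfies a weak Palais--Smale condition, which is automatic in finite
dimensions, then $\nu(x)$ dominates the integral, up to $\dist{x}{\Solv}$,
of every measurable radial minorant of the slope. In particular, for each
$\sigma>0$, this distance is at most $\nu(x)/\sigma$ plus the
one-dimensional Hausdorff content of the set of non-solutions with slope
less than $\sigma$. Uderzo's theorem is the case in which that set is empty.
On boundedly compact constraint sets, the best error bound implied by an
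arbitrary lower semicontinuous minorant of the slope is determined, and the
minorants that guarantee solvability are characterized.
\end{abstract}

\maketitle


\section{Introduction}

Vector equilibrium problems carry the scalar model of Blum and Oettli
\cite{BluOet94} over to bifunctions with values in an ordered space. They
include vector optimization problems and vector variational inequalities.
Let $\X$ and $\Y$ be real Banach spaces, let $K\subseteq\X$ be nonempty and
closed, and let $C\subseteq\Y$ be a closed convex cone with $\{0\}\ne C\ne\Y$.
The strong vector equilibrium problem for $f:\X\times\X\to\Y$ reads
$$
  \hbox{find $\bar x\in K$ such that } f(\bar x,z)\in C,
  \quad\forall z\in K. \leqno \SVE
$$
Its solution set $\Solv$ is the zero set of the merit function
$\nu:K\to[0,+\infty]$,
$$
  \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C}.
$$

Classical existence theorems for $\SVE$ use convexity, through separation or
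fixed point arguments (see \cite{Gong06}). Uderzo \cite{Uder23} obtained
\emph{enhanced} existence, that is, existence together with an error bound,
from the slope $\slope{\nu}$ of $\nu$ relative to $K$. Put
$$
  P=\{u\in K:\ 0<\nu(u)<+\infty\},\qquad
  E_\sigma=\{u\in P:\ \slope{\nu}(u)<\sigma\}.
$$
Suppose that each $f(\cdot,z)$, $z\in K$, is $C$-upper semicontinuous on $K$,
that $f(x_0,K)\setminus C$ is bounded for some $x_0\in K$, and that
$E_\sigma=\varnothing$ for some $\sigma>0$. Then \cite[Theorem 3.2]{Uder23}
asserts that $\Solv$ is nonempty and closed, and
\begin{equation}\label{eq:old}
  \dist{x}{\Solv}\le\frac{\nu(x)}{\sigma},\quad\forall x\in K.
\end{equation}
Estimates of this type were then used in \cite{Uder23b} to approximate
$\Solv$ by cones and to derive optimality conditions.

That theorem rests on the slope criterion for linear error bounds (see
\cite{AzeCor04,Ioff16}), of which several extensions are known. The lower
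bound on the slope may depend on the distance from a fixed point
\cite{Zhon97}, on the distance from the solution set
\cite{CorMot08,AzeCor14}, or on the value of the function, as in the
Kurdyka--\L ojasiewicz inequality \cite{AzeCor17}; see also \cite{CuoKru22}.
These criteria all require a positive slope at every non-solution in the
region considered. Linear error bounds can also be characterized by a
\emph{global} slope (see \cite[Theorem 3.1]{Han26} for a recent account), but
that quantity compares values of $\nu$ at distant points and is not a local
test.

Excluding critical points is a serious restriction. For smooth data on a
compact convex set, $\nu$ has a critical point outside $\Solv$ whenever
$\Solv$ is disconnected (Proposition \ref{pro:conn}). Thus none of the above
local criteria applies on all of $K$ to such a problem with two isolated
solutions.

The aim of this paper is to remove this restriction. Positivity of the slope
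is replaced by two qualitative assumptions: $\nu$ has no local minimizer in
$P$, and it satisfies a weak Palais--Smale condition. Both hold when
$E_\sigma=\varnothing$. Theorem \ref{thm:main} gives
$$
  \int_0^{\dist{x}{\Solv}}\beta(r)\,dr\le\nu(x)
$$
whenever $\slope{\nu}(u)\ge\beta(\|u-x\|)$ on $P$. The function $\beta\ge0$
is only required to be measurable, and it may vanish on any set of radii. As
a consequence, \eqref{eq:old} extends to
\begin{equation}\label{eq:new}
  \dist{x}{\Solv}\le\frac{\nu(x)}{\sigma}+\Hc(E_\sigma),
  \quad\forall x\in K,\ \forall\sigma>0,
\end{equation}
where $\Hc$ is the one-dimensional Hausdorff content. Neither coefficient in
\eqref{eq:new} can be lowered, and neither assumption can be dropped. When
$K$ is boundedly compact, Theorem \ref{thm:route} finds the best possible
estimate implied by an arbitrary lower semicontinuous minorant $h$ of the
slope. It is obtained by integrating $h$ over connected sets.

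The latter result is related to the near-steepest descent curves of
\cite{MaSaTo89,DrIoLe15}, which may stop at a critical point. It is also
related to representation formulas for eikonal equations. In particular,
Camilli and Siconolfi \cite{CamSic99} characterize maximal subsolutions on
Euclidean domains for continuous right-hand sides with zeros, and
\cite{LiShZh23} treats discontinuous right-hand sides in metric spaces. Here
$\nu$ and $h$ are only lower semicontinuous, $h$ may vanish, and $K$ need not
contain any nonconstant rectifiable curve.

Section \ref{Sect:2} collects the tools, the main one being a decrease
principle that tolerates critical points. Section \ref{Sect:3} begins with
the general theorem. Its two subsections deal with estimates by Hausdorff
content and with optimal conditions. Section \ref{Sect:4} contains final
comments.

The notation is as follows. The closed ball with centre $x$ and radius $r$ is
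$\ball{x}{r}$. We write $t_+=\max\{t,0\}$ and use the conventions
$\inf\varnothing=\dist{x}{\varnothing}=+\infty$. For
$\varphi:K\to[0,+\infty]$, sets such as $[\varphi\le c]$ and
$\dom\varphi=[\varphi<+\infty]$ are subsets of $K$, local minimizers are
relative to $K$, and l.s.c.\ means lower semicontinuous. The set $K$ is
\emph{boundedly compact} if its intersection with each closed ball is
compact. A \emph{continuum} is a nonempty compact connected metric space. The
content $\Hc(A)$ is the infimum of $\sum_i{\rm diam}\,U_i$ over all countable
covers $(U_i)$ of $A$, and $\Hm$ is the one-dimensional Hausdorff measure.
The image of $A$ under a real $1$-Lipschitz function has outer Lebesgue
measure at most $\Hc(A)\le\Hm(A)$.


\section{Preliminary tools}\label{Sect:2}

The slope of $\varphi:K\to[0,+\infty]$ at $u\in\dom\varphi$ is
$$
  \slope{\varphi}(u)=\inf_{\delta>0}\ \sup_{v\in K,\ 0<\|v-u\|<\delta}
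  \frac{[\varphi(u)-\varphi(v)]_+}{\|u-v\|},
$$
an empty supremum being $0$. The point $u$ is \emph{critical} if its slope is
zero. A local minimizer of $\nu$ is \emph{spurious} if it belongs to $P$.

\begin{remark}\label{rem:lsc}
A mapping $g:\X\to\Y$ is $C$-upper semicontinuous ($C$-u.s.c.) at $x$ if, for
each neighbourhood $V$ of $g(x)$, one has $g(u)\in V-C$ for all $u$ near $x$.
If every $f(\cdot,z)$, $z\in K$, is $C$-u.s.c.\ on $K$, then $\nu$ is
l.s.c.\ \cite[Lemma 2.1 and Remark 2.2]{Uder23}, so $\Solv$ is closed. If
$f(x_0,K)\setminus C$ is bounded for some $x_0\in K$, then $x_0\in\dom\nu$.
\end{remark}

Ekeland's principle \cite{Ekel74} will be used in the following form. If
$\Phi$ is real-valued, l.s.c.\ and bounded below on a complete metric space
$(M,d)$, then for all $u_0\in M$ and $\lambda>0$ there is $u\in M$ with
$\Phi(u)\le\Phi(u_0)$ and $\Phi(u)\le\Phi(v)+\lambda d(u,v)$ for all $v\in M$.

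Combining this principle with a radial weight is a known device
\cite{Zhon97,CorMot08}. In the next proof the perturbation is chosen to be
locally constant wherever the slope is small. A minimizer of the perturbed
function is then a local minimizer of the original one.

\begin{proposition}[Decrease principle]\label{pro:decr}
Let $\varphi:K\to[0,+\infty]$ be l.s.c., $x\in\dom\varphi$, $0<R<+\infty$,
and $M=\ball{x}{R}\cap[\varphi\le\varphi(x)]$. Suppose that:
\begin{itemize}
\item[(a)] no point of $M$ is a local minimizer of $\varphi$;
\item[(b)] every sequence $(u_n)$ in $M$ with $\slope{\varphi}(u_n)\to0$ and
$\varphi(u_n)\to c$ has a weak cluster point in $[\varphi\le c]$;
\item[(c)] $\beta:(0,R)\to[0,+\infty]$ is Lebesgue measurable, and
$\slope{\varphi}(u)\ge\beta(\|u-x\|)$ for all $u\in M$ with $0<\|u-x\|<R$.
\end{itemize}
Then
$$
  \varphi(x)-\inf_M\varphi\ge\int_0^R\beta(r)\,dr .
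$$
\end{proposition}

\begin{proof}
Put $\Delta=\varphi(x)-\inf_M\varphi$ and assume that $\int_0^R\beta>\Delta$.
Approximate $\beta$ from below by a simple function and use the inner
regularity of Lebesgue measure. This gives pairwise disjoint compact sets
$J_1,\dots,J_m\subseteq(0,R)$ and positive numbers $c_1,\dots,c_m,\epsilon$
such that $\beta\ge c_i+\epsilon$ on $J_i$ and the function
$k=\sum_ic_i{\bf 1}_{J_i}$ satisfies $\int_0^Rk>\Delta$. Define
$$
  w(r)=\int_0^rk(s)\,ds,\qquad \Phi(u)=\varphi(u)+w(\|u-x\|)\quad(u\in M).
$$
The function $w$ is continuous and nondecreasing. Since the $J_i$ are compact
and disjoint, each $r\ge0$ has a neighbourhood on which $w$ is Lipschitz with
constant $k(r)$.

\smallskip
\emph{Claim.} Let $0\le\lambda<\epsilon$. Let $u\in M$ satisfy
$\Phi(u)\le\varphi(x)$ and $\Phi(u)\le\Phi(v)+\lambda\|u-v\|$ for all
$v\in M$. Then $\varphi(u)\le\varphi(v)+\lambda\|u-v\|$ for all $v\in K$ near
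$u$.

\smallskip
Set $r=\|u-x\|$. If $r=R$, then
$\Phi(u)>\inf_M\varphi+\Delta=\varphi(x)$, so $r<R$. Hence a point $v\in K$
near $u$ either lies in $M$ or satisfies
$\varphi(v)>\varphi(x)\ge\varphi(u)$. In both cases, for $v$ close enough to
$u$,
$$
  \varphi(u)\le\varphi(v)+(\lambda+k(r))\|u-v\|.
$$
If $r\in J_i$, this inequality and (c) give
$c_i+\epsilon\le\slope{\varphi}(u)\le\lambda+c_i$, which is impossible.
Therefore $k(r)=0$, and the claim follows.

\smallskip
The set $M$ is complete, $\Phi$ is l.s.c.\ and nonnegative on it, and
$\Phi(x)=\varphi(x)$. For $n>1/\epsilon$, Ekeland's principle provides
$u_n\in M$ satisfying the assumptions of the claim with $\lambda=1/n$, and
such that $\Phi(u_n)\to\inf_M\Phi$. Thus $\slope{\varphi}(u_n)\le1/n$. Pass
to a subsequence along which $\varphi(u_n)\to c\le\varphi(x)$ and
$\|u_n-x\|\to r\le R$. By (b), it has a weak cluster point $u\in K$ with
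$\varphi(u)\le c$. Closed balls are weakly closed, so $\|u-x\|\le r$. Hence
$u\in M$ and
$$
  \Phi(u)\le c+w(r)=\inf_M\Phi .
$$
By the claim with $\lambda=0$, the point $u$ is a local minimizer of
$\varphi$. This contradicts (a).
\end{proof}

Examples and optimality statements will rely on the fact that merit functions
have no special structure beyond lower semicontinuity.

\begin{lemma}\label{lem:real}
Let $K$ be infinite and let $\varphi:K\to[0,+\infty]$ be l.s.c.\ with
$\dom\varphi\ne\varnothing$. There is a bifunction $f:\X\times\X\to\Y$,
continuous in its first argument and zero on the diagonal, whose merit
function is $\varphi$.
\end{lemma}

\begin{proof}
The functions $\varphi_n(u)=\inf_{v\in K}[\varphi(v)+n\|u-v\|]$, $n\ge1$, are
nonnegative and Lipschitz on $\X$, and they increase to $\varphi$ on $K$.
Choose $e\in\Y$ with $\dist{e}{C}=1$ and distinct points
$a_1,b_1,a_2,b_2,\dots$ of $K$. Put
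$$
  f(u,z)=\min\left\{\varphi_n(u),\frac{2n\|u-z\|}{\|a_n-b_n\|}\right\}e
  \quad\hbox{if } z\in\{a_n,b_n\},
$$
and $f(u,z)=0$ for all other $z$. The fraction is at least $n$ for one of the
points $z=a_n,b_n$. Hence
$\sup_n\min\{\varphi_n,n\}\le\nu\le\sup_n\varphi_n$ on $K$, and both bounds
equal $\varphi$.
\end{proof}

For differentiable data, the usual linearization argument expresses the slope
through $f$. All slope conditions below can therefore be read as conditions
on derivatives of the bifunction.

\begin{lemma}\label{lem:data}
Let $K$ be convex and $x\in\dom\nu$. Suppose that there are positively
homogeneous mappings $D_z:\X\to\Y$, $z\in K$, such that
$$
  \sup_{z\in K}\|f(y,z)-f(x,z)-D_z(y-x)\|=o(\|y-x\|)
  \quad\hbox{as $y\to x$ in $K$}.
$$
Put $\ell_x(y)=\sup_{z\in K}\dist{f(x,z)+D_z(y-x)}{C}$. Then
$$
  \slope{\nu}(x)=\sup_{y\in K\setminus\{x\}}
  \frac{[\nu(x)-\ell_x(y)]_+}{\|y-x\|}.
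$$
\end{lemma}

\begin{proof}
Each of $\nu(y)$ and $\ell_x(y)$ is at most the other plus $o(\|y-x\|)$, and
$\ell_x(x)=\nu(x)$. So $\nu$ and $\ell_x$ have the same slope at $x$. For
$y\in K\setminus\{x\}$ the function $t\mapsto\ell_x(x+t(y-x))$ is convex on
$[0,1]$. Hence the displayed quotient does not decrease as $y$ moves towards
$x$ along the segment, and the formula follows.
\end{proof}

The following version of the mountain pass argument shows why critical points
have to be admitted. Related topological restrictions for smooth
gradient-dominated functions are discussed in \cite{Sont26}.

\begin{proposition}\label{pro:conn}
Let $K$ be compact and convex. Let $f$ and its Fr\'echet derivative in the
first argument be continuous on $\X\times\X$. If $\nu$ has no critical point
in $K\setminus\Solv$, then $\Solv$ is connected.
\end{proposition}

\begin{proof}
Here $\nu$ is continuous, and $\ell_u(y)$ is continuous on $K\times K$ and
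convex in $y$. Moreover $\nu(y)-\ell_u(y)=o(\|y-u\|)$ uniformly for
$u,y\in K$. Fix $a,b\in\Solv$. Let $\Gamma_t$ be the component of $a$ in
$[\nu\le t]$, and let $c=\inf\{t\ge0: b\in\Gamma_t\}\le\max_K\nu$. The nested
intersection $\Gamma=\bigcap_{t>c}\Gamma_t$ is a continuum in $[\nu\le c]$
containing $a$ and $b$. It suffices to prove that $c=0$.

Assume that $c>0$, and put $Q=\Gamma\cap[\nu\ge c/2]$. By Lemma
\ref{lem:data} and compactness, there are $y_1,\dots,y_m\in K$ and $\eta>0$
such that the continuous functions $\theta_i(u)=[\nu(u)-\ell_u(y_i)]_+$
satisfy $\sum_i\theta_i^2\ge\eta$ on $Q$. For small $t>0$, the mapping
$\Psi_t(u)=u+t\sum_i\theta_i(u)(y_i-u)$ sends $K$ continuously into $K$ and
fixes $a$ and $b$. By convexity of $\ell_u$,
$$
  \nu(\Psi_t(u))\le\nu(u)-t\sum_i\theta_i(u)^2+o(t)
$$
uniformly on $K$. For small $t$ the maximum of $\nu$ on the continuum
$\Psi_t(\Gamma)$ is therefore less than $c$. This contradicts the definition
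of $c$.
\end{proof}

Finally, Subsection \ref{Sect:32} uses four classical facts.
\begin{itemize}
\item[$(p_1)$] The nonempty closed subsets of a compact metric space form a
compact space in the Hausdorff metric. If $A_n\to A$ in this space and any
two points of $A_n$ are joined by a finite chain in $A_n$ with steps at most
$\delta_n$, where $\delta_n\to0$, then $A$ is a continuum
\cite[Chapter IV]{Nadl92}.
\item[$(p_2)$] If $A$ is a continuum and $p\in A$, then $p$ lies in the
closure of each component of $A\setminus\{p\}$ (boundary bumping,
\cite[Chapter V]{Nadl92}).
\item[$(p_3)$] If $A$ is a continuum and $p\in A$, there is a nondecreasing,
Hausdorff continuous family $(A_t)_{t\in[0,1]}$ of subcontinua with
$A_0=\{p\}$ and $A_1=A$ (order arcs, \cite[Section 14]{IllNad99}).
\item[$(p_4)$] Let $\mu$ be a finite Borel measure on a separable metric
space, $B$ a Borel set and $t>0$. If
$\limsup_{r\downarrow0}\mu(\ball{y}{r})/(2r)\ge t$ for all $y\in B$, then
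$\mu(B)\ge t\Hm(B)$ \cite[2.10.19]{Fede69}.
\end{itemize}


\section{Enhanced solution existence in the presence of critical points}
\label{Sect:3}

\begin{definition}
Let $x\in\dom\nu$. A Lebesgue measurable function
$\beta:(0,+\infty)\to[0,+\infty]$ is a \emph{radial minorant} of the slope at
$x$ if
$$
  \slope{\nu}(u)\ge\beta(\|u-x\|),
  \quad\forall u\in[0<\nu\le\nu(x)]\setminus\{x\}.
$$
\end{definition}

\begin{theorem}\label{thm:main}
Let a problem $\SVE$ satisfy the following assumptions:
\begin{itemize}
\item[(i)] $f(\cdot,z)$ is $C$-u.s.c.\ on $K$ for every $z\in K$;
\item[(ii)] $\dom\nu\ne\varnothing$;
\item[(iii)] $\nu$ has no spurious local minimizer;
\item[(iv)] every bounded sequence $(u_n)$ in $P$ with
$$
  \inf_n\dist{u_n}{\Solv}>0,\qquad \slope{\nu}(u_n)\to0,\qquad
  \nu(u_n)\to c<+\infty
$$
has a weak cluster point in $[\nu\le c]$.
\end{itemize}
Then $\Solv$ is closed, and for every $x\in\dom\nu$ and every radial minorant
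$\beta$ at $x$,
\begin{equation}\label{eq:main}
  \int_0^{\dist{x}{\Solv}}\beta(r)\,dr\le\nu(x).
\end{equation}
In particular, if $\int_0^R\beta>\nu(x)$ for some $R\in(0,+\infty]$, then
$\Solv$ is nonempty and $\dist{x}{\Solv}<R$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:lsc}, $\nu$ is l.s.c.\ and $\Solv$ is closed. Inequality
\eqref{eq:main} is trivial for $x\in\Solv$. Otherwise let
$0<R<\dist{x}{\Solv}$. The set $M=\ball{x}{R}\cap[\nu\le\nu(x)]$ is a bounded
subset of $P$, and its points are at distance at least $\dist{x}{\Solv}-R>0$
from $\Solv$. So (iii) and (iv) give assumptions (a) and (b) of Proposition
\ref{pro:decr}, and
$$
  \int_0^R\beta(r)\,dr\le\nu(x)-\inf_M\nu\le\nu(x).
$$
Letting $R$ increase to $\dist{x}{\Solv}$ yields \eqref{eq:main}, also when
$\Solv=\varnothing$. The last assertion follows from \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:PS}
Assumption (iii) needs to be checked only at critical points. Under (i),
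assumption (iv) holds if, for some $\sigma>0$, the bounded subsets of
$E_\sigma$ are relatively compact. In particular, it is automatic when $\X$
is finite-dimensional. It also holds if $\X$ is reflexive and the sublevel
sets of $\nu$ are weakly closed.
\end{remark}

\begin{remark}[Earlier criteria]
Assume (i) and (ii). In each of the first three cases below, (iii) holds
because the slope is positive on $P$, and there is no sequence as in (iv).

(a) If $E_\sigma=\varnothing$, the choice $\beta\equiv\sigma$ gives
$\Solv\ne\varnothing$ and \eqref{eq:old}. Thus Theorem \ref{thm:main}
contains \cite[Theorem 3.2]{Uder23} in every Banach space, with the same
constant.

(b) Let $x\in\dom\nu$ and $\slope{\nu}(u)\ge1/(1+g(\|u-x\|))$ on $P$, where
$g:[0,+\infty)\to[0,+\infty)$ is nondecreasing and
$\int_0^\infty dr/(1+g(r))=+\infty$, as in \cite{Zhon97}. Then
$\Solv\ne\varnothing$.

(c) Let $\Solv\ne\varnothing$ and $\slope{\nu}(u)\ge b(\dist{u}{\Solv})$ on
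$P$, with $b$ positive and nondecreasing on $(0,+\infty)$. Put
$d=\dist{x}{\Solv}$, and take $\beta(r)=b(d-r)$ for $r<d$ and $\beta(r)=0$
otherwise. This gives the nonlinear estimate $\nu(x)\ge\int_0^db$ (compare
\cite{CorMot08,AzeCor14}).

(d) The proof applies to any l.s.c.\ function $K\to[0,+\infty]$ with zero set
$\Solv$. It can therefore be combined with a change of function
$\theta\circ\nu$ as in \cite{AzeCor17}.
\end{remark}

The next example has smooth data and gives equality in \eqref{eq:main} at a
saddle point.

\begin{example}\label{ex:entire}
Identify $\X=\Y=K=\R^2$ with the complex plane and let $C=\R^2_+$. For a
nonconstant entire function $p$, put
$$
  f(x,z)=\frac{p(x)(z-x)}{\sqrt{1+|z-x|^2}} .
$$
Then $f(x,K)=\{p(x)w:|w|<1\}$. Since $\dist{y}{C}\le|y|$, with equality on
$-C$, one has $\nu=|p|$. Hence $\slope{\nu}=|p'|$ on $P$. Assumption (iii)
follows from the open mapping theorem, and the other assumptions are
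immediate. Thus
$$
  \int_0^{\dist{x}{\Solv}}\min_{|u-x|=r}|p'(u)|\,dr\le|p(x)|.
$$
For $p(x)=x^2-1$ one has $\Solv=\{-1,1\}$, and $0\in P$ is a critical point.
So neither \cite[Theorem 3.2]{Uder23} nor any other criterion requiring a
positive slope on $P$ applies. At $x=0$ the above estimate is the equality
$\int_0^12r\,dr=1$.

For $p(x)=e^x$ one has $\Solv=\varnothing$ and
$\int_0^\infty e^{-r}dr=1=\nu(0)$. So the strict inequality in the existence
test of Theorem \ref{thm:main} cannot be relaxed.
\end{example}

\begin{example}\label{ex:needed}
Neither (iii) nor (iv) can be omitted. By Lemma \ref{lem:real}, it suffices to
specify $K$ and $\nu$.

If $K=[-1,1]$ and $\nu(u)=1+|u|$, then (i), (ii) and (iv) hold. Next, let $K$
be the polygonal line in $\ell^2$ through the unit vectors $e_1,e_2,\dots$,
and let $\nu=1+e^{-t}$, where $t$ is arc length from $e_1$. Nonadjacent
segments are at distance at least $1$, so $K$ is closed and $\nu$ is
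continuous. Here (i), (ii) and (iii) hold.

In both cases $\Solv=\varnothing$ and $K$ has diameter at most $2$. So
\eqref{eq:new} fails, and \eqref{eq:main} fails for the radial minorant
$\beta={\bf 1}_{(2,+\infty)}$.
\end{example}


\subsection{Enhanced existence conditions via Hausdorff content}

Theorem \ref{thm:main} can be used without knowing where the slope is small.
It is enough to know the size of the sets $E_s$. For $x\in\dom\nu$ and $s>0$,
put
$$
  L_x(s)=\Hc\bigl(E_s\cap[\nu\le\nu(x)]\bigr)\le\Hc(E_s).
$$

\begin{corollary}\label{cor:content}
Under the assumptions of Theorem \ref{thm:main}, for every $x\in\dom\nu$ and
every real $R$ with $0\le R\le\dist{x}{\Solv}$,
\begin{equation}\label{eq:layer}
  \int_0^\infty[R-L_x(s)]_+\,ds\le\nu(x).
\end{equation}
If $\Hc(E_\sigma)<+\infty$ for some $\sigma>0$, then $\Solv$ is nonempty and
\begin{equation}\label{eq:content}
  \dist{x}{\Solv}\le\frac{\nu(x)}{\sigma}+L_x(\sigma),
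  \quad\forall x\in\dom\nu .
\end{equation}
If, in addition, $\nu\ge c>0$ on $E_\sigma$, then
\begin{equation}\label{eq:linear}
  \dist{x}{\Solv}\le\left(\frac1\sigma+\frac{\Hc(E_\sigma)}{c}\right)\nu(x),
  \quad\forall x\in K.
\end{equation}
\end{corollary}

\begin{proof}
For each rational $q>0$, choose a Borel set $N_q\subseteq\R$ of Lebesgue
measure at most $L_x(q)$ that contains
$\{\|u-x\|:u\in E_q,\ \nu(u)\le\nu(x)\}$. Replacing $N_q$ by
$\bigcap_{q'\ge q}N_{q'}$, we may assume that $N_q$ increases with $q$. Define
$$
  \beta(r)=\inf\{q:\ r\in N_q\},\qquad r>0 .
$$
If $0<\nu(u)\le\nu(x)$, then $\|u-x\|\in N_q$ for every rational
$q>\slope{\nu}(u)$. Moreover, $\{\beta<s\}=(0,+\infty)\cap\bigcup_{q<s}N_q$
is a Borel set of measure at most $L_x(s)$. So $\beta$ is a radial minorant
at $x$, and \eqref{eq:main} gives
$$
  \nu(x)\ge\int_0^R\beta
  =\int_0^\infty\bigl|\{r\in(0,R):\beta(r)\ge s\}\bigr|\,ds
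  \ge\int_0^\infty[R-L_x(s)]_+\,ds,
$$
where $|\cdot|$ is Lebesgue measure. This is \eqref{eq:layer}.

Since $L_x$ is nondecreasing, \eqref{eq:layer} implies
$\sigma(R-L_x(\sigma))\le\nu(x)$ for all admissible $R$. This proves
\eqref{eq:content}, and $\Solv\ne\varnothing$ follows by (ii). Under the last
assumption, $L_x(\sigma)=0$ if $\nu(x)<c$, while
$L_x(\sigma)\le\Hc(E_\sigma)\nu(x)/c$ if $c\le\nu(x)<+\infty$. Hence
\eqref{eq:linear} holds.
\end{proof}

This proves \eqref{eq:new}. In particular, sets of zero length are negligible
in the slope condition behind \eqref{eq:old}, provided that (iii) and (iv)
hold. That special case is reminiscent of the one-dimensional
Denjoy--Clarkson property of gradients \cite{Bucz92}.

\begin{example}
(a) In Example \ref{ex:entire} with $p(x)=x^2-1$, the set $E_1$ is the disc
$|u|<1/2$, on which $\nu\ge3/4$. So \eqref{eq:linear} yields the global
linear bound $\dist{x}{\Solv}\le\frac73\nu(x)$, in spite of the saddle point.

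(b) In \cite[Example 3.3]{Uder23}, which is not covered by \eqref{eq:old},
one has $K=-\R^2_+$ and $\nu(x)=\sqrt{x_1^4+x_2^4}$. Moving towards the origin
shows that $\slope{\nu}(x)\ge2\nu(x)/\|x\|\ge\sqrt2\|x\|$ for $x\ne0$. Hence
$\Hc(E_s)\le s$. Corollary \ref{cor:content} gives solvability and
$\dist{x}{\Solv}\le\sqrt{2\nu(x)}$, which has the correct exponent.

(c) Let $a,b>0$, $0<\epsilon<\sigma$ and $K=[0,a+b]$. By Lemma
\ref{lem:real}, take $\nu(u)=\sigma\min\{u,a\}+\epsilon[u-a]_+$. Then
$\Solv=\{0\}$ and $E_\sigma=(a,a+b]$. At $x=a+b$, inequality \eqref{eq:new}
reads $a+b\le(a+\epsilon b/\sigma)+b$. Letting $\epsilon\to0$ shows that
neither coefficient in \eqref{eq:new} can be lowered.
\end{example}


\subsection{Optimal conditions on boundedly compact constraint sets}
\label{Sect:32}

In this subsection $K$ is boundedly compact, as is every closed subset of
$\R^n$. Then (iv) is automatic, and minorants that are not radial can be
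treated exactly.

\begin{definition}
Let $T\subseteq K$ be closed, possibly empty, and let $x\in K$. A
\emph{$T$-route} from $x$ is a closed connected set $\Gamma\subseteq K$ that
contains $x$ and either meets $T$ or is unbounded. For an l.s.c.\ function
$h:K\setminus T\to[0,+\infty]$, put
$$
  D_h(x,T)=\inf\left\{\int_{\Gamma\setminus T}h\,d\Hm:\
  \Gamma\hbox{ is a $T$-route from }x\right\}.
$$
\end{definition}

The part of a route on which $h=0$ contributes nothing, even if its length is
infinite.

\begin{theorem}[Best estimate for a given minorant]\label{thm:route}
Let $K$ be boundedly compact.
\begin{itemize}
\item[(a)] Let $\SVE$ satisfy assumptions (i)--(iii) of Theorem
\ref{thm:main}, and let $h:K\setminus\Solv\to[0,+\infty]$ be l.s.c.\ with
$\slope{\nu}\ge h$ on $P$. Then every $x\in\dom\nu$ admits an $\Solv$-route
$\Gamma\subseteq[\nu\le\nu(x)]$ such that
$$
  D_h(x,\Solv)\le\int_{\Gamma\setminus\Solv}h\,d\Hm\le\nu(x).
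$$
\item[(b)] Conversely, let $K$ be infinite, $T\subseteq K$ closed,
$h:K\setminus T\to[0,+\infty]$ l.s.c., $x\in K$, and $D_h(x,T)<c<+\infty$.
There is a problem $\SVE$ on $K$ satisfying (i)--(iii), with $f$ zero on the
diagonal, such that $\Solv=T$, $\slope{\nu}\ge h$ on $P$, and $\nu(x)<c$.
\end{itemize}
\end{theorem}

The proof of (a) uses successive minimization over balls, as in
\cite{MaSaTo89} (see the account in \cite{DrIoLe15}), and the density
argument familiar from Go\l\k{a}b's semicontinuity theorem \cite{AmbTil04}.
Since no bound on length is available, the limit is taken among sets rather
than curves.

\begin{proof}
Put $\varpi(u)=1/(1+\|u\|)$, and equip $\widehat K=K\cup\{\infty\}$ with the
metric
$$
  \rho(u,v)=\min\{\|u-v\|,\varpi(u)+\varpi(v)\},\qquad
  \rho(u,\infty)=\varpi(u).
$$
The space $\widehat K$ is compact, $\rho$ induces the norm topology on $K$,
and $u_n\to\infty$ if and only if $\|u_n\|\to+\infty$. Balls, distances to
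sets and $\Hm$ still refer to the norm.

\smallskip
(a) If $x\in\Solv$, take $\Gamma=\{x\}$. Assume that $x\in P$.

\emph{Step 1: discrete descent.} Fix $\delta>0$ and put $x_0=x$. If
$\dist{x_k}{\Solv}\le\delta$, stop. Otherwise let $x_{k+1}$ minimize $\nu$
over the compact set $K\cap\ball{x_k}{\delta}$. By (iii),
$m_k=\nu(x_k)-\nu(x_{k+1})$ is positive. Proposition \ref{pro:decr}, with a
constant $\beta$, gives
\begin{equation}\label{eq:mass}
  m_k\ge\delta\inf_{K\cap\ball{x_k}{\delta}}h .
\end{equation}
If $j\ge k+2$, then $\nu(x_j)<\nu(x_{k+1})$, and so $\|x_j-x_k\|>\delta$. By
bounded compactness, the sequence either stops or tends to $\infty$. Let
$p_\delta$ be its last point in the first case, and $\infty$ in the second.
Let $A_\delta$ consist of all the $x_k$ and $p_\delta$. This set is closed in
$\widehat K$, and any two of its points are joined in it by a finite chain
with $\rho$-steps at most $\delta$. Let $\mu_\delta$ be the measure with mass
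$m_k$ at each nonterminal point $x_k$. Its total mass is at most $\nu(x)$.

\emph{Step 2: passage to the limit.} Choose $\delta_n\to0$ such that
$A_{\delta_n}\to A$ in the Hausdorff metric of $\widehat K$,
$p_{\delta_n}\to p$, and $\mu_{\delta_n}\to\mu$ weakly$^*$ on $\widehat K$. By
$(p_1)$, $A$ is a continuum. It contains $x$ and $p$, and
$p\in\Solv\cup\{\infty\}$. Also $\mu(\widehat K)\le\nu(x)$, and
$A\cap K\subseteq[\nu\le\nu(x)]$ by lower semicontinuity. Let $\Gamma$ be the
component of $x$ in $A\cap K$; it is closed in $K$. If $\infty\notin A$, then
$\Gamma=A$ meets $\Solv$. If $\infty\in A$, then $\Gamma$ is unbounded by
$(p_2)$. So $\Gamma$ is an $\Solv$-route from $x$.

\emph{Step 3: density of $\mu$.} Let $y\in\Gamma\setminus(\Solv\cup\{x\})$ and
$0<t<h(y)$. Take $r>0$ so small that $\|y-x\|>r$, $\dist{y}{\Solv}>2r$, and
$h>t$ on $K\cap\ball{y}{2r}$. The $n$th sequence contains a point $x_l$ such
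that $e_n=\|x_l-y\|\to0$. Consider $n$ with $e_n<r$ and $\delta_n<r$. The
sequence starts outside $\ball{y}{r}$, and it either ends outside this ball
or tends to $\infty$. Let $x_i,\dots,x_j$ be the maximal block of consecutive
terms in $\ball{y}{r}$ that contains $x_l$. Both $x_{i-1}$ and $x_{j+1}$ exist
and are at distance greater than $r-e_n$ from $x_l$. Hence
$(j-i+2)\delta_n\ge2(r-e_n)$. By \eqref{eq:mass},
$$
  \mu_{\delta_n}(K\cap\ball{y}{r})\ge(j-i+1)\,t\,\delta_n
  \ge t(2r-2e_n-\delta_n).
$$
Since $K\cap\ball{y}{r}$ is compact, it follows that
$\mu(K\cap\ball{y}{r})\ge2tr$. This holds for all small $r$.

By $(p_4)$, one has $\mu(B)\ge t\Hm(B)$ for each $t>0$ and each Borel set
$B\subseteq\Gamma\setminus(\Solv\cup\{x\})$ on which $h\ge t$. Approximating
$h$ from below by simple functions, and using $\Hm(\{x\})=0$, we obtain
$\int_{\Gamma\setminus\Solv}h\,d\Hm\le\mu(\widehat K)\le\nu(x)$.

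\smallskip
(b) Choose a $T$-route $\Gamma$ from $x$ and $\epsilon>0$ with
$\epsilon+\int_{\Gamma\setminus T}h\,d\Hm<c$. The closure $A$ of $\Gamma$ in
$\widehat K$ is a continuum with $A\cap K=\Gamma$, and it contains a point
$p\in T\cup\{\infty\}$. Take $(A_t)$ as in $(p_3)$. For Borel sets
$B\subseteq\widehat K$, $t\in[0,1]$ and $u\in\Gamma$, define
$$
  \lambda(B)=\int_{(B\cap\Gamma)\setminus T}h\,d\Hm,\qquad
  G(t)=\epsilon t+\lambda\Bigl(\bigcup_{s<t}A_s\Bigr),
$$
and $\tau(u)=\min\{t:u\in A_t\}$. The minimum exists by Hausdorff continuity.
The function $G$ is strictly increasing and left continuous, with $G(0)=0$
and $G(1)<c$. Put
$$
  \varphi=0\ \hbox{ on }T,\qquad
  \varphi=G\circ\tau\ \hbox{ on }\Gamma\setminus T,\qquad
  \varphi=+\infty\ \hbox{ elsewhere in }K.
$$
For $\gamma\ge0$ the set $\{G\le\gamma\}$ is a closed interval
$[0,t_\gamma]$, and $[\varphi\le\gamma]=T\cup(A_{t_\gamma}\cap K)$. Thus
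$\varphi$ is l.s.c., its zero set is $T$, and $\varphi(x)<c$.

Let $u\in\Gamma\setminus T$ and $t=\tau(u)>0$. For $s<t$ close to $t$, let
$v_s$ be a point of $A_s\cap K$ nearest to $u$, and put $r_s=\|v_s-u\|>0$. By
Hausdorff continuity, $r_s\downarrow0$ as $s\uparrow t$. Since
$\varphi(v_s)\le G(s)<G(t)=\varphi(u)$, the point $u$ is not a local
minimizer.

Now let $0<a<h(u)$. Take $s$ so close to $t$ that $K\cap\ball{u}{r_s}$ misses
$T$ and $h>a$ on it. Let $s<s'<t$. The function $\|\cdot-u\|$, extended by
$+\infty$ at $\infty$, is continuous from $\widehat K$ to $[0,+\infty]$. On
the continuum $A_{s'}$ it therefore takes every value in $(r_{s'},r_s)$, and
it takes these values outside $A_s$. Hence
$\Hm\bigl((A_{s'}\setminus A_s)\cap\ball{u}{r_s}\bigr)\ge r_s-r_{s'}$, and
$$
  \varphi(u)-\varphi(v_s)\ge G(t)-G(s)\ge\lambda(A_{s'}\setminus A_s)
  \ge a(r_s-r_{s'}).
$$
Letting $s'\uparrow t$ gives $\varphi(u)-\varphi(v_s)\ge a\|u-v_s\|$. Letting
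$s\uparrow t$ and then $a\uparrow h(u)$ gives $\slope{\varphi}(u)\ge h(u)$,
an inequality that is trivial if $h(u)=0$. Lemma \ref{lem:real} now provides
the required bifunction.
\end{proof}

\begin{corollary}[Minorants that guarantee solvability]\label{cor:iff}
Let $K$ be infinite and boundedly compact, and let $h:K\to[0,+\infty]$ be
l.s.c. The following statements are equivalent:
\begin{itemize}
\item[(a)] every problem $\SVE$ on $K$ satisfying (i)--(iii) and
$\slope{\nu}\ge h$ on $P$ has a solution;
\item[(b)] $\int_\Gamma h\,d\Hm=+\infty$ for every unbounded closed connected
set $\Gamma\subseteq K$.
\end{itemize}
\end{corollary}

\begin{proof}
If such a problem has no solution, Theorem \ref{thm:route}(a) gives an
unbounded route with finite integral. If (b) fails, then
$D_h(x,\varnothing)<+\infty$ for some $x$, and Theorem \ref{thm:route}(b) with
$T=\varnothing$ gives such a problem without solutions.
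\end{proof}

\begin{example}
In the Euclidean plane $K=\R^2$, let $Z$ be the union of the segments
$I_n=[n,n+3/2]\times\{(-1)^n\}$, $n\ge1$. Let $h=0$ on $Z$ and $h=1$
elsewhere. Every sufficiently large circle about a given point meets $Z$, so
no nonnegative radial function below $h$ has a divergent integral.

Nevertheless, $h$ satisfies condition (b) of Corollary \ref{cor:iff}. Let
$\Gamma$ be closed, connected and unbounded. If $\Gamma$ meets $I_n$, it has
length at least $1/4$ in the collar $\{0<\dist{\cdot}{I_n}<1/4\}$. These
collars are pairwise disjoint and miss $Z$, which settles the case in which
$\Gamma$ meets infinitely many segments. Otherwise the norms of the points of
$\Gamma\setminus Z$ fill a half-line. In both cases
$\Hm(\Gamma\setminus Z)=+\infty$.
\end{example}


\section{Conclusions}\label{Sect:4}

Enhanced solvability of $\SVE$ can be deduced from the local behaviour of the
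merit function even when it has critical points outside the solution set.
Once spurious local minimizers and loss of compactness are excluded, the
region of small slope adds at most its one-dimensional content to the
distance estimate. This holds in every Banach space and contains
\cite[Theorem 3.2]{Uder23} as the case of an empty region. On boundedly
compact sets, $D_h(\cdot,\Solv)$ is the largest lower bound for $\nu$ that
follows from (i)--(iii) and an l.s.c.\ slope minorant $h$. An equally exact
description for general closed sets in infinite dimensions, or for minorants
that are not l.s.c., is not obtained here.


\end{document}
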